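# Testing Sufficiency for Nonlinear Transfer Learning: The Exact Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Features learned on a source task are sufficient for a target task if they retain everything that the covariates say about the target response. Lin et al. (2023) tested this hypothesis for linear features, a logistic prediction head and a very large source sample. They left open nonlinear features and samples of comparable size. We treat both questions, and allow the head to be nonparametric as well. Let the feature map, the target regression function and the head have smoothness $s$, $t$ and $\alpha$. Suppose that the covariates have dimension $d$ and known densities, and that the number $K\ge2$ of features satisfies an explicit upper bound. With $n$ target and $N$ source observations, the minimax separation rate is
$$n^{-2t/(4t+d)}+N^{-2s/(4s+d)}+(N\log N)^{-\alpha s/(2s+d)} .$$
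When $s=t$, a source sample of order $n$ is therefore as good as knowing the features if and only if $\alpha\ge(4s+2d)/(4s+d)$. This covers logistic heads, for any $K$. For a ReLU head, testing is as hard as learning the features, up to one logarithm. We also estimate the prediction accuracy lost by transfer at the optimal rate, and construct a statistic with a standard normal null limit.

## 1. INTRODUCTION

Labels for the task of interest are often scarce, while labels for a related task are plentiful. A hospital, for instance, may own a few annotated scans and have access to a large public image collection. The usual remedy is to learn features on the large source dataset, freeze them, and fit a small model, called the head, on the target dataset. The frozen features may have discarded something that the target task needs. How much data does it take to find out?

In machine learning, the resulting loss is known as the feature gap (van Rooyen and Williamson, 2015). Risk bounds for transfer typically assume that the tasks share a representation, so that there is no such loss (Tripuraneni et al., 2020).

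Lin et al. (2023) turned this assumption into a testable hypothesis. Their features are the logits of a multinomial logistic model with $p$ covariates, and their head is logistic. They derive a normal null limit when $n^2p/N\to0$, a condition that makes the error of the learned features negligible. Their open problems include source samples comparable in size to the target sample, and nonlinear feature maps.

Several other works address related questions. Shimizu (2026) tests transferability by comparing estimates across pretrained embeddings. Yu et al. (2026) assess a learned reduction through cross-fitted risk contrasts. Zheng and Wang (2026) find minimax budgets for a different notion of loss under a fixed encoder. In econometrics our hypothesis is called index sufficiency (Heckman et al., 1998), and the theory of generated covariates gives sufficient conditions on the first stage (Mammen et al., 2012; Escanciano et al., 2014). The minimax theory of specification and conditional independence tests takes the conditioning variable as observed (Guerre and Lavergne, 2002; Neykov et al., 2021). To our knowledge, the optimal rate for a learned nonlinear feature map has not been determined.

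We determine this rate, including its logarithm, for every ratio of the two sample sizes. It has three consequences. First, a smooth head lets us detect a loss that is polynomially smaller than the error of the best estimator of the features. Second, a single kink in the head removes this advantage, even if the head and the target regression function are both known. Third, neither sample can make up for a shortage of the other.

The proofs build on several earlier ideas. Rates of the form $n^{-2t/(4t+d)}$, with their quadratic statistics and random-sign priors, are due to Ingster; see Ingster and Sapatinas (2009) for random designs. The gain from $N$ to $N\log N$, obtained by unbiased estimation of an approximant and matched by priors with equal moments, comes from work on nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011; Han et al., 2020). Juditsky and Nemirovski (2002) showed that testing positivity is nearly as hard as estimation, and our third lower bound adapts that mechanism. Fourier truncation for bias removal appears in Zhou and Li (2019). Kerkyacharian and Picard (1996) estimate different parts of a functional at different resolutions.

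The additional difficulty here is that the nonlinear function is itself unknown and infinite dimensional. The error of the features must be removed for all heads at once, without losing the fast rate of a quadratic statistic. We achieve this by giving each frequency band of the head its own spatial resolution in the source data.

Section 2 introduces the model, the procedure and the three theorems. Section 3 works out what they imply for common heads, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2. NONLINEAR TRANSFER LEARNING MODEL

### 2.1. The Model and the Hypotheses

The target data are $n$ independent copies of $(X,Y)\in[0,1]^d\times\{0,1\}$, where $d\ge2$. The source data are $N$ independent copies of $(X^*,Y^*)\in[0,1]^d\times\{0,\dots,K\}$, independent of the target data. Let $\mathbf Y^*\in\{0,1\}^K$ collect the indicators of the classes $1,\dots,K$, and put
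$$f(x)=E(Y\mid X=x),\qquad h(x)=E(\mathbf Y^*\mid X^*=x),\qquad Z=h(X).$$
The feature $Z$ is the smallest representation that is sufficient for the source task. In the model of Lin et al. (2023), it is a smooth one-to-one function of their feature $\mathbb B^\top X$.

Let $w$ and $w^*$ be the densities of $X$ and $X^*$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(w)$, and $\|\cdot\|_q$ for Lebesgue norms. For a class $\mathcal G$ of heads $g:\mathbb R^K\to\mathbb R$, define
$$\Lambda^2=E\{f(X)-E(Y\mid Z)\}^2,\qquad \Delta(g)=\|f-g\circ h\|,\qquad \Delta=\inf_{g\in\mathcal G}\Delta(g).$$
Transfer is sufficient exactly when $\Lambda=0$. The quantity $\Delta^2$ is the excess squared prediction risk of the best head in $\mathcal G$. We always have $\Lambda\le\Delta$, with equality if $E(Y\mid Z=\cdot)\in\mathcal G$. We test
$$H_0:\Delta=0\qquad\text{against}\qquad H_1(r):\Lambda\ge r .$$
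Under the alternative, no measurable head can recover the lost information.

Let $\mathsf S_vu(x)=u(x+v)$, and define the Nikol'skii seminorm
$$|u|_s=\sup_{v\ne0}|v|^{-s}\|(\mathsf S_v-I)^{\lfloor s\rfloor+1}u\|_q .$$
The norm is taken over the points where the difference is defined, and $q\in[4,\infty)$ is fixed. Let $e_k$ be the coordinate vectors of $\mathbb R^K$, and put
$$z^\circ=\frac{(1,\dots,1)^\top}{K+1},\qquad \alpha^*=\frac{4s+2d}{4s+d}\in(1,2),\qquad\bar\alpha=\min(\alpha,\alpha^*).$$
For fixed $s,t,\alpha,L>0$ we use the following conditions.

**(C1)** The densities $w$ and $w^*$ are known, and bounded away from zero and infinity.

**(C2)** We have $|f|_t\le L$ and $\max_k|h_k|_s\le L$. All $K+1$ source class probabilities are at least a fixed $\pi_{\min}\in[0,1/(K+1))$.

**(C3)** The class $\mathcal G$ is a nonempty bounded subset of the Hölder space $C^\alpha(\mathbb R^K)$. That is, derivatives up to order $\lceil\alpha\rceil-1$ are uniformly bounded, and those of top order are uniformly Hölder with exponent $\alpha+1-\lceil\alpha\rceil$.

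**(C4)** We have $\alpha d\ge2Kt$ and $\alpha d>3Ks\bar\alpha$.

**(C5)** (1) Some $g_{\rm s}\in\mathcal G$ is infinitely differentiable near $z^\circ$, with $0<g_{\rm s}(z^\circ)<1$ and $\partial_1g_{\rm s}(z^\circ)\ne0$. (2) If $\alpha<\alpha^*$, some $g_{\rm r}\in\mathcal G$ equals $1/2+\kappa G(z-z^\circ)$ near $z^\circ$, with $\kappa>0$. For $K\ge2$, the function $G$ is positively homogeneous of degree $\alpha$, vanishes on $\{z_2\le|z_1|\}$, and has $G(e_2)=1$. For $K=1$, it is $G(z)=z_+^\alpha$.

Condition (C1) allows covariate shift and requires no smoothness of the densities. Section 2.3 explains how unlabeled data can replace knowledge of them. Condition (C2) includes Hölder balls and puts no condition on the distribution of $Z$. In Condition (C3), $\alpha=1$ means Lipschitz.

Condition (C4) says that the features reduce dimension. It holds for any $\alpha$ when $d$ is large, and for any $d$ and $K$ when $\alpha$ is large. Condition (C5) is used only for lower bounds. A full Hölder ball of radius at least one satisfies it: take $G(z)=|z|^\alpha G_0(z/|z|)$ for a smooth bump $G_0$ on the sphere, with a cutoff and a small $\kappa$.

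Throughout, $c$ and $C$ are positive constants that depend only on the fixed quantities in these conditions, and $\min(n,N)$ is sufficiently large. The rate is
$$\rho=n^{-2t/(4t+d)}+N^{-2s/(4s+d)}+(N\log N)^{-\alpha s/(2s+d)}.\tag{2.1}$$

### 2.2. An Estimator of the Transfer Loss

*Frequency bands.* Multiply $g$ by a fixed smooth cutoff that equals one on $[0,1]^K$ and is supported in $(-1,2)^K$. Extend the product with period $2\pi$. By Jackson's theorem (Nikol'skii, 1975), it has real trigonometric approximants with uniform error $C2^{-j\alpha}$ and frequencies in $\Omega_j=\{\omega\in\mathbb Z^K:|\omega|_\infty\le2^j\}$. Their successive differences give
$$g=\sum_{j\ge0}g_j\ \text{ on }[0,1]^K,\qquad g_j(z)=\sum_{\omega\in\Omega_j}c_{j\omega}(g)e^{\mathrm i\omega^\top z},\qquad\|g_j\|_\infty\le C2^{-j\alpha}.\tag{2.2}$$

*Resolutions.* Fix $\epsilon>0$ with $\epsilon(4+d/s)<\alpha d/(s\bar\alpha)-3K$, and a large constant $A$. Set
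$$\delta=\rho^{1/\alpha},\qquad\eta=\rho^{1/\bar\alpha},\qquad J=\lceil\log_2(1/\delta)\rceil,\qquad\eta_j=\min(\rho,\eta)^{1-j/J}(\eta\delta^\epsilon)^{j/J}$$
for $0\le j\le J$. Let $a$, $b$ and $b_j$ be the largest powers of two with $a^t\le\rho$, $b^s\le A\eta$ and $b_j^s\le\eta_j$.

For a mesh $b'$, consider the functions that are polynomials of degree at most $\lceil\max(s,t)\rceil$ on each grid cell of side $b'$. Let $P_{b'}$ and $P^*_{b'}$ be the orthogonal projections onto this space in $L^2(w)$ and $L^2(w^*)$. Denote their kernels with respect to these measures by $\Pi_{b'}$ and $\Pi^*_{b'}$, and write $h_{b'}=P^*_{b'}h$. We approximate $g\circ h$ by
$$F_g=\sum_{j=0}^J\Big\{g_j(h_b)+\nabla g_j(h_b)^\top(h_{b_j}-h_b)\Big\}.\tag{2.3}$$

*Unbiased estimation.* Take a target subsample $I_0$ of Poisson size with mean $n/4$. Take two disjoint source subsamples $I_1,I_2$ of Poisson sizes with mean $\nu=N/8$. All sizes are drawn independently. Define
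$$\widehat f(x)=\frac12+\frac4n\sum_{i\in I_0}\Pi_a(x,X_i)\Big(Y_i-\frac12\Big),\qquad\widehat h_{b'}(x)=\frac1\nu\sum_{i\in I_1}\Pi^*_{b'}(x,X_i^*)\mathbf Y_i^*,$$
$$\widehat\psi_\omega(x)=\prod_{i\in I_2}\Big\{1+\frac{\mathrm i}{\nu}\,\Pi_b^*(x,X_i^*)\,\omega^\top\mathbf Y_i^*\Big\}.$$
By the Poisson product formula, $\widehat\psi_\omega$ is exactly unbiased for $\psi_\omega=\exp(\mathrm i\omega^\top h_b)$. Put
$$\widehat u_{j\omega}=\widehat\psi_\omega\{1+\mathrm i\omega^\top(\widehat h_{b_j}-\widehat h_b)\},\qquad\widehat R_g=\widehat f-\sum_{j=0}^J\sum_{\omega\in\Omega_j}c_{j\omega}(g)\widehat u_{j\omega}.$$
The residual function $\widehat R_g$ is real, and its mean is $R_g=P_af-F_g$.

Compute two independent copies from disjoint data, and define
$$T(g)=\big\langle\widehat R_g^{(1)},\widehat R_g^{(2)}\big\rangle,\qquad\widehat\Delta(g)=\{T(g)\}_+^{1/2},\qquad\widehat\Delta=\inf_{g\in\mathcal G}\widehat\Delta(g).$$
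If the Poisson sizes exceed the available data, set $T\equiv0$.

**Theorem 1.** *Under (C1)–(C4),*
$$E\sup_{g\in\mathcal G}|\widehat\Delta(g)-\Delta(g)|^2\le C\rho^2 .$$
*In particular, $E(\widehat\Delta-\Delta)^2\le C\rho^2$.*

The proof is in Appendix A. The theorem evaluates every head as though it were applied to the true features. Hence a near minimizer $\widehat g$ of $\widehat\Delta(g)$ satisfies $\Delta(\widehat g)\le\Delta+O_p(\rho)$. Since $\Lambda\le\Delta$, adding a multiple of $\rho$ to $\widehat\Delta$ gives an upper confidence bound for $\Lambda$. One can thus certify approximate sufficiency, whether or not $\mathcal G$ contains the true head.

### 2.3. The Minimax Rate for Testing Sufficiency

Let $r^*$ be the infimum of those $r$ for which some test of $H_0$ against $H_1(r)$ has worst-case error probabilities summing to at most $1/3$. Worst cases are taken over the pairs $(f,h)$ in (C2).

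**Theorem 2.** *Assume (C1)–(C5). If $K\ge2$ or $\alpha\ge\alpha^*$, then*
$$c\rho\le r^*\le C\rho,$$
*and the minimax root mean squared error for estimating $\Delta$ obeys the same bounds. If $K=1$ and $\alpha<\alpha^*$, these statements hold with $\log^3N$ in place of $\log N$ in the lower bounds.*

*The lower bounds do not need (C4). The first term of (2.1) remains a lower bound when $h$ is revealed. The two source terms remain lower bounds when $f$ and the null head are revealed.*

The proof is in Appendix B. The first term of (2.1) is the oracle rate for known features. The second is the price of an unknown feature map under any smooth head. The third is the price of a rough head, and it dominates the second exactly when $\alpha<\alpha^*$.

The theorem also holds when $(X,Y,Y^*)$ are observed jointly, as in tests of index sufficiency. The upper bound follows by splitting the sample. Each lower bound varies only one of $f$ and $h$, so the other label can be simulated.

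For testing, sufficiently many unlabeled covariates can replace known densities. Let $\widetilde w$ be their histogram on a very fine grid, and redraw each labeled covariate uniformly within its cell. Write $\bar w$ for the cell averages of $w$, and $\bar f$ for the $w$-weighted cell averages of $f$. The new target sample is within total variation $Cn(\|\bar w-\widetilde w\|_1+\|\bar f-f\|_1)$ of a sample with known density $\widetilde w$ and regression function $f$. The same applies to the source. Both distances are $o_p(1)$ when the numbers of cells and of unlabeled points are suitable powers of $n+N$. Replacing $w$ by $\widetilde w$ preserves $H_0$ and changes $\Lambda$ by a bounded factor.

### 2.4. A Standardized Test Statistic

The test behind Theorem 2 uses a conservative threshold. Slight undersmoothing of the target estimator gives an explicit one. Treat the mesh $a$ as free, let $p$ now denote the rank of $P_a$, and define
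$$T^\circ=\frac n{\sqrt p}\inf_{g\in\mathcal G}T(g).$$

**Theorem 3.** *Assume (C1)–(C4), and choose $a$ so that $\sqrt p/n\to0$ and $\sqrt p/(n\rho^2)\to\infty$. As $\min(n,N)\to\infty$, for every real $z$,*
$$P(T^\circ>z)-\Phi\big(n\Delta^2/\sqrt p-z\big)\to0$$
*uniformly over (C2). In particular, $T^\circ\stackrel d\to N(0,1)$ under $H_0$.*

The proof is in Appendix C. Rejecting when $T^\circ>\Phi^{-1}(1-\tau)$ gives asymptotic size $\tau$, and no variance has to be estimated. The ratio $\sqrt p/(n\rho^2)$ may diverge arbitrarily slowly, so this test attains the minimax rate up to an arbitrarily slowly growing factor.

## 3. WORKED EXAMPLES

### 3.1. Logistic Heads

Let $\pi_{\min}>0$ and $z_0=1-\sum_kz_k$. The heads of Lin et al. (2023) apply the sigmoid function to $\sum_k\gamma_k\log(z_k/z_0)$. Let $\gamma$ range over a ball centered at zero. After a cutoff away from the range of $h$, these heads satisfy (C3) for every $\alpha$. Conditions (C4) and (C5) then hold for large $\alpha$, whatever $K$ and $d$ are. Hence
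$$r^*\asymp n^{-2t/(4t+d)}+N^{-2s/(4s+d)} .$$
When $s=t$, the condition $N\ge cn$ is necessary and sufficient for the oracle rate. In this model, Theorem 3 thus supplies a normal test for nonlinear features and comparable sample sizes.

### 3.2. ReLU and Other Rough Heads

The function $G(z)=(z_2-|z_1|)_+$ is a network with three ReLU units. Suppose that $K\ge2$ and that $\mathcal G$ is a bounded Lipschitz class satisfying (C5) with this $G$. Under (C4),
$$r^*\asymp n^{-2t/(4t+d)}+(N\log N)^{-s/(2s+d)} .$$
The source term is the rate for estimating $h$ itself (Stone, 1982), with $N\log N$ in place of $N$.

More generally, let $s=t$ and $\alpha<\alpha^*$. Then the oracle rate is attained if and only if $N\log N\ge cn^{\alpha^*/\alpha}$.

For comparison, suppose that all we know about $h$ is an estimate with error of order $\beta$. Steps 3 and 5 of Appendix B give a null and an alternative with the same $f$, with feature maps within $C\beta$ of each other, and with $\Lambda\ge c\beta^{\min(\alpha,1)}$. A procedure that relies only on the optimal accuracy $\beta=N^{-s/(2s+d)}$ cannot resolve smaller separations. Table 1 compares the two requirements. Its entries are computed from the formulas above; we report no simulations.

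**Table 1.** Order of the source sample size needed for the oracle rate $n^{-1/8}$, when $K=2$, $s=t=1$ and $d=12$.

| Head | Optimal procedure | Relying only on the accuracy of an estimate of $h$ |
|---|---|---|
| $\alpha=1/2$ | $n^{7/2}/\log n$ | $n^{7/2}$ |
| Lipschitz or ReLU | $n^{7/4}/\log n$ | $n^{7/4}$ |
| $\alpha=3/2$ | $n^{7/6}/\log n$ | $n^{7/4}$ |
| $\alpha\ge7/4$, or logistic | $n$ | $n^{7/4}$ |

## 4. CONCLUDING REMARKS

The smoothness of the head determines how much source data is needed to test a learned representation. Several questions remain open.

First, we do not know the rate when (C4) fails, or the exact logarithm when $K=1$ and $\alpha<\alpha^*$. Second, our procedure uses the smoothness indices and the source observations themselves, and we make no claim about the cost of minimizing over a general class $\mathcal G$. Third, the hard instances for rough heads concentrate the features near a singularity of the head, so faster rates may hold when the features are well spread. Last, $d$ and $K$ are fixed here, so our model does not contain the linear model of growing dimension studied by Lin et al. (2023).

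## REFERENCES

Cai, T. T. and Low, M. G. (2011), "Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional," *The Annals of Statistics*, 39, 1012–1041.

DeVore, R. A. and Popov, V. A. (1988), "Interpolation of Besov Spaces," *Transactions of the American Mathematical Society*, 305, 397–414.

Escanciano, J. C., Jacho-Chávez, D. T., and Lewbel, A. (2014), "Uniform Convergence of Weighted Sums of Non and Semiparametric Residuals for Estimation and Testing," *Journal of Econometrics*, 178, 426–443.

Guerre, E. and Lavergne, P. (2002), "Optimal Minimax Rates for Nonparametric Specification Testing in Regression Models," *Econometric Theory*, 18, 1139–1171.

Han, Y., Jiao, J., and Mukherjee, R. (2020), "On Estimation of $L_r$-Norms in Gaussian White Noise Models," *Probability Theory and Related Fields*, 177, 1243–1294.

Heckman, J., Ichimura, H., Smith, J., and Todd, P. (1998), "Characterizing Selection Bias Using Experimental Data," *Econometrica*, 66, 1017–1098.

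Ingster, Yu. I. and Sapatinas, T. (2009), "Minimax Goodness-of-Fit Testing in Multivariate Nonparametric Regression," *Mathematical Methods of Statistics*, 18, 241–269.

Juditsky, A. and Nemirovski, A. (2002), "On Nonparametric Tests of Positivity/Monotonicity/Convexity," *The Annals of Statistics*, 30, 498–527.

Kerkyacharian, G. and Picard, D. (1996), "Estimating Nonquadratic Functionals of a Density Using Haar Wavelets," *The Annals of Statistics*, 24, 485–507.

Kingman, J. F. C. (1993), *Poisson Processes*, Oxford University Press.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113, 221–253.

Lin, Z., Gao, Y., Wang, F., and Wang, H. (2023), "Testing Sufficiency for Transfer Learning," arXiv:2304.05636.

Mammen, E., Rothe, C., and Schienle, M. (2012), "Nonparametric Regression with Nonparametrically Generated Covariates," *The Annals of Statistics*, 40, 1132–1170.

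Neykov, M., Balakrishnan, S., and Wasserman, L. (2021), "Minimax Optimal Conditional Independence Testing," *The Annals of Statistics*, 49, 2151–2177.

Nikol'skii, S. M. (1975), *Approximation of Functions of Several Variables and Imbedding Theorems*, Springer.

Shimizu, Y. (2026), "Econometrics with Pre-Trained Embeddings for Unstructured Data," arXiv:2607.17378.

Stone, C. J. (1982), "Optimal Global Rates of Convergence for Nonparametric Regression," *The Annals of Statistics*, 10, 1040–1053.

Tripuraneni, N., Jordan, M. I., and Jin, C. (2020), "On the Theory of Transfer Learning: The Importance of Task Diversity," in *Advances in Neural Information Processing Systems*, vol. 33.

van Rooyen, B. and Williamson, R. C. (2015), "A Theory of Feature Learning," arXiv:1504.00083.

Yu, Y., Wang, G., Liu, L., and Zou, C. (2026), "Model-Agnostic and Uncertainty-Aware Dimensionality Reduction in Supervised Learning," arXiv:2601.10357.

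Zheng, Z. and Wang, Y. (2026), "Replication and Adaptive Sampling in Tests for Representation Loss," arXiv:2612.49824.

Zhou, F. and Li, P. (2019), "A Fourier Analytical Approach to Estimation of Smooth Functions in Gaussian Shift Model," arXiv:1911.02010.

## APPENDIX

We use three classical facts.

**(F1)** The best $L^q$ approximation of $u$ by piecewise polynomials of degree $\lfloor s\rfloor$ and mesh $b'$ has error at most $C|u|_sb'^s$ (DeVore and Popov, 1988). By (C1), the kernels $\Pi_{b'}$ and $\Pi_{b'}^*$ are bounded by $Cb'^{-d}$ and vanish across cells. The projections are therefore uniformly bounded on $L^q$, which gives $\|h-h_{b'}\|_4\le Cb'^s$ and $\|f-P_af\|\le Ca^t$.

**(F2)** By Bernstein's inequality, the $k$th order derivatives of $g_j$ are bounded by $C2^{jk}\|g_j\|_\infty$ (Nikol'skii, 1975). By Parseval's identity, $\sum_\omega|c_{j\omega}(g)|^2\le C2^{-2j\alpha}$.

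**(F3)** Let $\{O_i\}$ be a sample of Poisson size with mean $\nu$, and let $u,u'$ be bounded. Then
$$E\prod_i\{1+u(O_i)\}=e^{\nu Eu(O)},\qquad{\rm cov}\Big\{\sum_iu(O_i),\sum_iu'(O_i)\Big\}=\nu E\{u(O)\overline{u'(O)}\}.$$
Its restrictions to disjoint sets are independent (Kingman, 1993).

### Appendix A. Proof of Theorem 1

The Poisson sizes exceed the available data with probability at most $e^{-cn}+e^{-cN}=O(\rho^2)$, and $\Delta(g)$ is bounded. We may therefore assume an unlimited supply of observations.

Write $m=\delta^{-K}$ and $D=\eta^{-d/s}$. Note that $\eta_j\le\eta\le\delta\asymp2^{-J}$, that $\rho\ge\eta^2$, and that $m^3\le D$ by (C4). From (2.1),
$$n\ge\rho^{-2-d/(2t)},\qquad N\ge\rho^{-2-d/(2s)},\qquad N\ge cD\eta^{-2}/J.\tag{A.1}$$
If $\bar\alpha=\alpha^*$, the third inequality follows from the second. If $\bar\alpha=\alpha$, it follows from $N\log N\ge D\eta^{-2}$.

We will twice use the following observation. If a positive geometric sequence satisfies $x_0\le M$ and $x_J\le M2^{-\epsilon J}$, then $x_j\le M2^{-\epsilon j}$ for $0\le j\le J$.

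**Step 1. The bias.** By (2.2) and (2.3),
$$\begin{aligned}g\circ h-F_g={}&\sum_{j>J}g_j(h)+\sum_{j\le J}\{g_j(h)-g_j(h_b)-\nabla g_j(h_b)^\top(h-h_b)\}\\&+\sum_{j\le J}\nabla g_j(h_b)^\top(h-h_{b_j}).\end{aligned}$$
The first sum has norm at most $C\delta^\alpha=C\rho$. By (F1), (F2) and $\bar\alpha<2$, the norm of the second is at most
$$C\|h-h_b\|_4^2\sum_{j\le J}2^{j(2-\alpha)}\le C\eta^2\sum_{j\le J}2^{j\alpha(2/\bar\alpha-1)}\le C\eta^2\rho^{1-2/\bar\alpha}=C\rho .$$
The $j$th term of the third sum has norm at most $C2^{j(1-\alpha)}\eta_j$. This geometric sequence is at most $C\rho$ at $j=0$, and at most $C\rho\delta^\epsilon$ at $j=J$. Its sum is thus at most $C\rho$. Adding $\|f-P_af\|\le C\rho$ yields
$$\sup_g\big|\|R_g\|-\Delta(g)\big|\le C\rho.\tag{A.2}$$

**Step 2. The noise at one frequency.** Let $V$ be the span of $P_af$ and all the functions $E\widehat u_{j\omega}$ in complex $L^2(w)$. It is deterministic, contains every $R_g$, and has dimension at most $Cm$. Let $P_V$ be its orthogonal projection. For a centered random function $\xi$ with covariance operator $\Gamma_\xi$, define
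$$\sigma^2(\xi)=\|\Gamma_\xi\|_{\rm HS}+E\|P_V\xi\|^2 ,$$
where HS denotes the Hilbert–Schmidt norm. Since $\Gamma_{\xi+\xi'}\preceq2\Gamma_\xi+2\Gamma_{\xi'}$, we have $\sigma^2(\xi+\xi')\le2\sigma^2(\xi)+2\sigma^2(\xi')$ under any dependence. Moreover,
$$E\|P_V\xi\|^2={\rm tr}(P_V\Gamma_\xi)\le C\min\{m\|\Gamma_\xi\|_{\rm op},\ m^{1/2}\|\Gamma_\xi\|_{\rm HS}\}.\tag{A.3}$$
For independent $\xi$ and $\xi'$,
$$E|\langle\xi,\xi'\rangle|^2={\rm tr}(\Gamma_\xi\Gamma_{\xi'})\le\sigma^2(\xi)\sigma^2(\xi').\tag{A.4}$$

Suppose that the covariance kernel of $\xi$ is bounded by $Mb'^{-d}$ and vanishes across cells of side $b'$. Then $\|\Gamma_\xi\|_{\rm op}\le CM$ and $\|\Gamma_\xi\|_{\rm HS}\le CMb'^{-d/2}$, so
$$\sigma^2(\xi)\le CM(b'^{-d/2}+m).\tag{A.5}$$

*Step 2.1. Target noise.* Put $\xi_0=\widehat f-P_af$. Because $(Y-1/2)^2=1/4$, (F3) gives $\Gamma_{\xi_0}=P_a/n$. The rank $p$ of $P_a$ is at most $C\rho^{-d/t}$, and $m\le\rho^{-d/(2t)}$ by (C4). Hence (A.1) gives
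$$\sigma^2(\xi_0)\le(\sqrt p+Cm)/n\le C\rho^2.\tag{A.6}$$

*Step 2.2. Source noise.* Let $\omega\in\Omega_j$. Since $|1+\mathrm iy|^2=1+y^2$ for real $y$, (F3) gives $E|\widehat\psi_\omega(x)|^2\le e^{v_j}$, where $v_j=C4^j/(Nb^d)$. By (A.1),
$$v_j\le CA^{-d/s}4^{j-J}J\le CA^{-d/s}(j+1),$$
with $C$ independent of $A$. Fix $A\ge1$ so large that $e^{v_j}\le2^{\epsilon(j+1)}$. The variance of $\widehat\psi_\omega(x)$ is at most $e^{v_j}-1\le v_je^{v_j}$, and its values in different cells of side $b$ are independent.

Put $\chi=\omega^\top(h_{b_j}-h_b)$ and $\xi_{j\omega}=\widehat u_{j\omega}-E\widehat u_{j\omega}$. Then
$$\xi_{j\omega}=(\widehat\psi_\omega-\psi_\omega)+\mathrm i\widehat\psi_\omega\,\omega^\top(\widehat h_{b_j}-h_{b_j})-\mathrm i\widehat\psi_\omega\,\omega^\top(\widehat h_b-h_b)+\mathrm i(\widehat\psi_\omega-\psi_\omega)\chi .$$
Let $M_j=C2^{(2+\epsilon)j}/N$. The first three terms satisfy the hypothesis of (A.5) with $M=M_j$ and $b'\in\{b,b_j\}$. For the second and third, this uses the independence of $I_1$ and $I_2$: the covariance kernel of the linear factor is multiplied by $E\{\widehat\psi_\omega(x)\overline{\widehat\psi_\omega(y)}\}$, whose modulus is at most $e^{v_j}$.

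For the fourth term, sum over the cells $Q$ of side $b$. The squared Hilbert–Schmidt norm of its covariance is at most
$$CM_j^2b^{-2d}\sum_Q\Big(\int_Q\chi^2\Big)^2\le CM_j^2b^{-d}\|\chi\|_4^4\le CM_j^2D(2^j\eta)^4 .$$
Apply the second bound in (A.3) to this term, and recall that $b_j\le b$. We obtain
$$\sigma^2(\xi_{j\omega})\le CM_j\big\{\eta_j^{-d/(2s)}+m+4^j\eta^2(mD)^{1/2}\big\}.\tag{A.7}$$

**Step 3. Summation over frequencies.** We claim that
$$\sum_{j\le J}2^{-j\alpha}\Big\{\sum_{\omega\in\Omega_j}\sigma^2(\xi_{j\omega})\Big\}^{1/2}\le C\rho.\tag{A.8}$$
By (A.7), the square of the $j$th term is at most a constant times
$$x_j=2^{j(K+2+\epsilon-2\alpha)}N^{-1}\big\{\eta_j^{-d/(2s)}+m+4^j\eta^2(mD)^{1/2}\big\}.$$
This is a sum of three geometric sequences, so it suffices to show that $x_0\le C\rho^2$ and $x_J\le C\rho^2\delta^\epsilon$.

Consider $j=0$. If $\rho\le\eta$, then $N\rho^2\ge\eta_0^{-d/(2s)}$ by (A.1). If $\rho>\eta$, then $N\rho^2\ge cD/J\ge cD^{1/2}=c\eta_0^{-d/(2s)}$. This handles the first term. It also handles the second, because $m\le D^{1/2}\le\eta_0^{-d/(2s)}$. For the third,
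$$N\rho^2\ge N\eta^4\ge c\eta^2D/J\ge c\eta^2(mD)^{1/2}.$$

At $j=J$, the expression in braces is at most $C\delta^{-\epsilon d/(2s)}(mD)^{1/2}$. Using (A.1) and $\eta\le\delta$, we find
$$x_J\le C\rho^2J\delta^{-\epsilon\{1+d/(2s)\}}(m^3/D)^{1/2}.$$
Since $m^3/D=\delta^{\alpha d/(s\bar\alpha)-3K}$, the choice of $\epsilon$ makes this at most $C\rho^2\delta^\epsilon$. This proves (A.8).

**Step 4. Uniformity over heads.** The error $\widehat R_g-R_g$ equals $\xi_0-\zeta_g$, where $\zeta_g=\sum_{j,\omega}c_{j\omega}(g)\xi_{j\omega}$. By (F2) and the Cauchy–Schwarz inequality within each band,
$$\sup_g\|P_V\zeta_g\|\le C\sum_j2^{-j\alpha}\Big(\sum_\omega\|P_V\xi_{j\omega}\|^2\Big)^{1/2},$$
$$\sup_g|\langle\zeta_g^{(1)},\zeta_g^{(2)}\rangle|\le C\sum_{j,j'}2^{-(j+j')\alpha}\Big(\sum_{\omega,\omega'}|\langle\xi^{(1)}_{j\omega},\xi^{(2)}_{j'\omega'}\rangle|^2\Big)^{1/2}.$$
The products of $\xi_0$ with $\zeta_g$ are bounded in the same way. Minkowski's inequality, (A.4) and (A.8) now give
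$$\begin{gathered}E\sup_g\|P_V\zeta_g\|^2\le C\rho^2,\qquad E\sup_g|\langle\zeta_g^{(1)},\zeta_g^{(2)}\rangle|^2\le C\rho^4,\\E\sup_g|\langle\xi_0^{(1)},\zeta_g^{(2)}\rangle|^2\le C\rho^2\sigma^2(\xi_0).\end{gathered}\tag{A.9}$$

Define
$$U=\sum_{l=1}^2\sup_g\|P_V(\xi_0^{(l)}-\zeta_g^{(l)})\|,\qquad W=\sup_g|\langle\xi_0^{(1)}-\zeta_g^{(1)},\xi_0^{(2)}-\zeta_g^{(2)}\rangle| .$$
By (A.6) and (A.9), $EU^2+EW\le C\rho^2$. Since $R_g\in V$,
$$\big|T(g)-\|R_g\|^2\big|\le U\|R_g\|+W .$$
It follows that $\big|\widehat\Delta(g)-\|R_g\|\big|\le U+W^{1/2}$ for all $g$. Combining this with (A.2) proves the theorem. ∎

### Appendix B. Proof of Theorem 2

For the upper bound, reject when $\widehat\Delta>C_1\rho$. Since $\Delta\ge\Lambda$, Theorem 1 bounds both error probabilities at separation $2C_1\rho$ by $C/C_1^2$. The same argument turns any estimator of $\Delta$ into a test, so the estimation lower bound follows from the testing lower bound. It remains to prove the latter for each term of (2.1).

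**Step 1. Preparations.** We construct a null prior and an alternative prior. The two error probabilities of any test sum to at least one, minus the total variation between the two mixtures, minus the prior masses outside the respective hypotheses.

In each construction, one sample has the same fixed law under both priors. Replace the other by a sample of Poisson size with twice the mean. This contains the original number of observations with probability tending to one, and it makes the cells independent.

Choose $\phi,\widetilde\phi\in C_c^\infty((0,1)^d)$ with values in $[0,1]$. We require that $\phi=1$ on a cube, that $\phi^\alpha$ be smooth, and that $\widetilde\phi=1$ on the support of $\phi$. The usual plateau functions built from $e^{-1/x}$ have these properties. A subscript $Q$ denotes the copy rescaled to a cube $Q$, with unchanged height. In this appendix $b$ is a new dyadic mesh. For cells of side $b$,
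$$\Big|\sum_Qu_Q\phi_Q\Big|_s\le Cb^{-s}\Big(b^d\sum_Q|u_Q|^q\Big)^{1/q}.\tag{B.1}$$
Indeed, the difference of order $\lfloor s\rfloor+1$ with step $v$ has $L^q$ norm at most $C\min\{1,(|v|/b)^{\lfloor s\rfloor+1}\}$ times the last factor. The same bound holds for $\widetilde\phi$ and for $t$.

Suppose that, on a cell $Q$, we add $u\phi_Q$ or $u\widetilde\phi_Q$ to one class probability and subtract it from that of class $0$. Let $\mathcal L_u$ be the likelihood ratio of the cell relative to $u=0$. If the probabilities at $u=0$ are bounded below, (F3) gives
$$E_0(\mathcal L_u\mathcal L_{u'})=\exp(\lambda_Quu').\tag{B.2}$$
Here $0\le\lambda_Q\le CNb^d$ for the source and $0\le\lambda_Q\le Cnb^d$ for the target. Below, $c_0$ is a sufficiently small constant.

**Step 2. The first term.** Let $h\equiv z^\circ$. Under the null, let $f\equiv g_{\rm s}(z^\circ)$. Under the alternative, add $\beta\sum_Qu_Q\phi_Q$ to $f$, where the $u_Q$ are independent random signs, $\beta=c_0b^t$ and $b\asymp n^{-2/(4t+d)}$.

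Condition (C2) holds by (B.1). Since $Z$ is constant, $\Lambda$ is the standard deviation of $f(X)$, which is at least $c\beta$. By (B.2), the chi-squared divergence is
$$\prod_Q\cosh(\lambda_Q\beta^2)-1\le\exp(Cn^2b^d\beta^4)-1\le\exp(Cc_0^4)-1 .$$
Hence $r^*\ge cn^{-2t/(4t+d)}$.

**Step 3. The second term.** Put $H(y)=g_{\rm s}(z^\circ+ye_1)$. Choose $\kappa_0>0$ so small that $|H'|\ge c$ on $[0,\kappa_0]$, and that
$$h^0(x)=z^\circ+\kappa_0x_1e_1,\qquad f(x)=H(\kappa_0x_1)$$
satisfy (C2) with strict inequalities. This pair is the null.

Under the alternative, keep $f$ and take $h=h^0+\beta\sum_Qu_Q\phi_Qe_1$. The $u_Q$ are random signs, the cells fill $\{1/4\le x_1\le3/4,\ x_2\ge1/2\}$, and $\beta=c_0b^s$ with $b\asymp N^{-2/(4s+d)}$. Condition (C2) and the divergence bound follow as in Step 2.

To bound $\Lambda$ from below, let $\widetilde H(y)=E(Y\mid Z=z^\circ+ye_1)$ and $B=\int_0^1(H-\widetilde H)^2(\kappa_0y)\,dy$. The unperturbed region $x_2<1/2$ gives $B\le C\Lambda^2$.

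The set $\bigcup_Q\{\phi_Q=1\}$ has measure at least $c$, and on it
$$f-\widetilde H(\kappa_0x_1\pm\beta)=\{H(\kappa_0x_1)-H(\kappa_0x_1\pm\beta)\}+(H-\widetilde H)(\kappa_0x_1\pm\beta).$$
On this set, the $L^2$ norm of the left side is at most $C\Lambda$. The first term on the right has norm at least $c\beta$, and the second has norm at most $(2B)^{1/2}$. Therefore $\Lambda\ge c\beta$, and $r^*\ge cN^{-2s/(4s+d)}$.

If $\alpha\ge\alpha^*$, the third term of (2.1) is at most the second, and the proof is complete. Assume from now on that $\alpha<\alpha^*$.

**Step 4. Two priors with equal moments.** Let $\ell=\lceil q\rceil+1$. Let $k=2\ell M$ be the least multiple of $2\ell$ that is at least $4\log_2N$. For $-k<i\le k$, put
$$\theta_i=\pi i/k,\qquad y_i=k\sin\theta_i,\qquad\mathcal J(\theta)=\Big\{\frac{\sin(M\theta/2)}{M\sin(\theta/2)}\Big\}^{2\ell}.$$
The Jackson kernel $\mathcal J$ is a nonnegative trigonometric polynomial of degree less than $k/2$. It satisfies $\mathcal J(0)=1$ and $\mathcal J(\theta_i)\le(2\ell/|i|)^{2\ell}$.

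The alternating sum over the $\theta_i$ annihilates every trigonometric polynomial of degree less than $k$. Hence
$$\sum_i(-1)^i\mathcal J(\theta_i)y_i^l=0\qquad(0\le l\le k/2).$$
Let $\mu_0$ put mass proportional to $\mathcal J(\theta_i)$ on $y_i$ for odd $i$, and let $\mu_1$ do so for even $i$. The case $l=0$ shows that their normalizing constants agree, and this common value lies in $[1,C]$.

We have $|y_i|\le\min(k,\pi|i|)$. For odd $i$, we also have $|y_i|\ge k\sin(\pi/k)\ge2$. Thus both priors are supported in $[-k,k]$, their moments agree through order $k/2$, and
$$\mu_0(|u|\ge1)=1,\qquad\mu_1(\{0\})\ge c,\qquad\int|u|^{2q}\,d(\mu_0+\mu_1)\le C.\tag{B.3}$$

**Step 5. The third term.** First let $K\ge2$. Put $Q_0=[0,1/2]^d$, and let the cells $Q$ fill $\{x_1\ge1/2\}$. With $b\asymp(N\log N)^{-1/(2s+d)}$ and $\beta=c_0b^s$, define
$$h=z^\circ+\beta\phi_{Q_0}e_2+\beta\sum_Q\big(u_Q\widetilde\phi_Qe_1+\phi_Qe_2\big),\qquad f=\frac12+\kappa\beta^\alpha\phi_{Q_0}^\alpha .$$
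The $u_Q$ are independent, with law $\mu_0$ under the null and $\mu_1$ under the alternative. The function $f$ is the same in both cases.

*Step 5.1. The hypotheses.* Since $\beta k\to0$, the function $h$ stays uniformly close to $z^\circ$. Also $|f|_t\to0$. By (B.1), (B.3) and Markov's inequality, (C2) fails with prior probability at most $Cc_0^q$.

Under $\mu_0$, we have $\phi_Q\le|u_Q|\widetilde\phi_Q$, so $G(h-z^\circ)=0$ outside $Q_0$. On $Q_0$, homogeneity gives $G(h-z^\circ)=\beta^\alpha\phi_{Q_0}^\alpha$. Hence $f=g_{\rm r}\circ h$, and $H_0$ holds.

Under $\mu_1$, with probability tending to one, at least a fixed fraction of the cells have $u_Q=0$. On the plateaus $\{\phi_Q=1\}$ of these cells, $h=z^\circ+\beta e_2$ and $f=1/2$. On the plateau of $Q_0$, the function $h$ has the same value, but $f=1/2+\kappa\beta^\alpha$. Both sets have measure at least $c$, so $\Lambda\ge c\beta^\alpha$.

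*Step 5.2. The total variation.* By (B.2) and $l!\ge(l/e)^l$,
$$\begin{aligned}E_0\Big\{\int\mathcal L_{\beta u}\,d(\mu_0-\mu_1)\Big\}^2&=\sum_{l>k/2}\frac{(\lambda_Q\beta^2)^l}{l!}\Big\{\int u^l\,d(\mu_0-\mu_1)\Big\}^2\\&\le4\sum_{l>k/2}(2e\lambda_Q\beta^2k)^l .\end{aligned}$$
Here $\lambda_Q\beta^2k\le Cc_0^2$, so the sum is at most $C2^{-k}$ for small $c_0$. Summing the total variations over the cells gives at most $Cb^{-d}2^{-k/2}\le Cb^{-d}N^{-2}\to0$. Therefore $r^*\ge c(N\log N)^{-\alpha s/(2s+d)}$.

*Step 5.3. The case $K=1$.* Take $b\asymp(N\log^3N)^{-1/(2s+d)}$, keep the formulas for $\beta$ and $f$, and let
$$h=z^\circ+\beta\phi_{Q_0}+\beta\sum_Q(1-u_Q^2)\phi_Q .$$
Under $\mu_0$ we have $1-u_Q^2\le0$, and $\beta k^2\to0$, so Step 5.1 applies again. The variables $1-u_Q^2$ are bounded by $k^2$, and their moments agree through order $k/4$. The series in Step 5.2 is now bounded by $4\sum_{l>k/4}(4e\lambda_Q\beta^2k^3)^l$, which is at most $C2^{-k}$ for small $c_0$. This gives the bound with $\log^3N$. ∎

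### Appendix C. Proof of Theorem 3

All estimates below are uniform over (C2). Put $\lambda=\sqrt p/(n\rho^2)$, which tends to infinity.

**Step 1. Reduction to the target noise.** By (A.1), $\sqrt p\ge\rho^{-d/(2t)}$ eventually. Hence $p\to\infty$, $a^t\le C\rho$, and (A.2) remains valid. The bounds (A.9) do not depend on the choice of $a$ except through $\sigma^2(\xi_0)$. We now have
$$E\|P_V\xi_0\|^2\le Cm/n\le C\rho^2,\qquad\sigma^2(\xi_0)\le C\lambda\rho^2 .$$
Expanding $T(g)$ therefore gives, uniformly in $g$,
$$T(g)=\Delta(g)^2+\langle\xi_0^{(1)},\xi_0^{(2)}\rangle+O_p(\rho)\Delta(g)+O_p(\lambda^{1/2}\rho^2).$$
Use $2\rho\Delta(g)\le\lambda^{-1/2}\Delta(g)^2+\lambda^{1/2}\rho^2$ and take the infimum over $g$. With $\mathcal Z=np^{-1/2}\langle\xi_0^{(1)},\xi_0^{(2)}\rangle$, we obtain
$$T^\circ=\mathcal Z+\{1+o_p(1)\}\,n\Delta^2/\sqrt p+o_p(1).\tag{C.1}$$

**Step 2. Asymptotic normality.** Since $\Gamma_{\xi_0}=P_a/n$, the variable $\mathcal Z$ has mean zero and variance one. It is a sum of independent centered contributions from the $O(p)$ cells of side $a$.

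On each cell, take an orthonormal basis of the polynomials in $L^2(w)$. It has a bounded number of elements. For a basis element $\varphi$, the coefficient $\langle\xi_0,\varphi\rangle$ is a centered compound Poisson variable. Its variance is $1/n$, and its fourth cumulant is at most $Cn^{-3}E\varphi^4(X)\le Cp/n^3$. Its fourth moment is thus at most $Cn^{-2}(1+p/n)$.

Because the two copies are independent, the fourth moments of the cell contributions to $\mathcal Z$ sum to at most
$$C(1+p/n)^2/p\le C(1/p+p/n^2)\to0 .$$
Lyapunov's theorem gives $\mathcal Z\stackrel d\to N(0,1)$ along every sequence of parameters. Along any subsequence on which $n\Delta^2/\sqrt p$ converges in $[0,\infty]$, the assertion follows from (C.1). This proves the uniform statement. ∎
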